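\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\graph}{\mathcal{H}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Pend}{\mathrm{Pending}}
\newcommand{\Beaten}{\mathrm{Beaten}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\back}{\mathrm{back}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\err}{\mathrm{err}}

\title{Eliciting an Unambiguous Repair of an Inconsistent Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priorities between conflicting facts clean an inconsistent database unambiguously if they leave exactly one optimal repair. Kimelfeld, Livshits and Peterfreund studied the complexity of testing this property under the Pareto, global and completion semantics. We study the cost of attaining it. A user is asked which of two conflicting facts is preferred, and answers every question according to an acyclic relation that is fixed in advance. The questions stop once the answers leave a single optimal repair.

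We determine the exponent of the worst-case number of questions. When conflicts are pairs, as they are under functional dependencies, a randomized strategy cleans every database of $n$ facts with $O(n\log^6 n)$ expected questions, under all three semantics. This holds although learning the user's relation can take $\Omega(n^2)$ questions. When conflicts may be triples, every strategy needs $n^{3/2-o(1)}$ expected questions on some database, under each semantics. The same lower bound holds for one fixed pair of denial constraints. Under the global and completion semantics, it is matched by a strategy that asks $O(n^{3/2}\log^3 n)$ expected questions whenever conflicts have bounded size. Both strategies run in expected polynomial time.
\end{abstract}

\section{Introduction}

A database that is assembled from imprecise or conflicting sources is likely to violate its integrity constraints. Since the work of Arenas, Bertossi and Chomicki~\cite{ABC}, such a database has been understood through its \emph{repairs}. For functional dependencies (FDs) and denial constraints, these are the maximal consistent subsets, and there can be exponentially many. Staworko, Chomicki and Marcinkowski~\cite{SCM} proposed to choose among them by a \emph{priority relation} between conflicting facts. They defined three notions of an optimal repair, called Pareto, global and completion.

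Kimelfeld, Livshits and Peterfreund~\cite{KLP} investigated \emph{categoricity}, the problem of deciding whether given priorities leave exactly one optimal repair. They proved it intractable under the first two semantics and tractable under the third, and they proposed to build an interactive cleaning system on the tractable case. Their algorithm tells such a system when it may stop. It does not say which priorities the system should ask for, or how many it will need. If every priority takes a human judgment, then this number governs the cost of cleaning.

In this paper we study that number. The system knows the $n$ facts and their conflicts. It may ask which of two conflicting facts is preferred, and the user answers according to a fixed acyclic relation that ranks every conflicting pair. The system stops when the answers leave exactly one optimal repair.

If all pairs of facts could be compared, the system would simply sort them. In the framework of Staworko et al., however, priorities exist only between facts in conflict. This is natural: a user may know which of two addresses of a customer is current, and have no way to compare an address with an unrelated salary. Under this restriction, learning the user's relation can take $\Omega(n^2)$ questions, even for a single FD. We know of no earlier subquadratic bound on cleaning that holds for all conflict graphs.

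We show that the cost depends sharply on the size of the conflicts.
\begin{itemize}
\item If conflicts are pairs, then $O(n\log^6 n)$ expected questions suffice, under all three semantics (Theorem~\ref{thm:graphs}). This covers all FDs and all denial constraints with two atoms, and the constant does not depend on the constraints. A single key already requires $n-1$ questions.
\item If conflicts may be triples, then $n^{3/2-o(1)}$ expected questions are necessary in the worst case, under each semantics and regardless of running time. The same is true of a fixed pair of denial constraints with at most four atoms each (Theorem~\ref{thm:lower}).
\item Larger conflicts do not raise the exponent. If conflicts have at most $\rho$ facts, then $O(\sqrt\rho\,n^{3/2}\log^3 n)$ expected questions suffice under the global and completion semantics (Theorem~\ref{thm:hyper}).
\end{itemize}
The first result contrasts with the hardness results of~\cite{KLP}. Under FDs it is intractable to recognize that priorities leave a single Pareto-optimal repair, yet such priorities can be elicited efficiently, with polylogarithmically many questions per fact.

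The closest known problem is \emph{generalized sorting}, which was recently solved with the optimal number of comparisons~\cite{DM,Poly}. It comes with the promise that the permitted comparisons determine a linear order, and a user's priorities need not do so. We discuss the relationship in Section~\ref{sec:related}.

\section{Preliminaries}

\subsection{Instances and Conflicts}

An \emph{instance} $I$ is a set of $n\ge2$ facts. A \emph{conflict hypergraph} $\graph$ has node set $I$, and each of its hyperedges has at least two facts. Its \emph{rank} is the largest size of a hyperedge, and it is a \emph{conflict graph} if all hyperedges are pairs. Two facts are \emph{neighbors} if they share a hyperedge. A subset of $I$ is \emph{consistent} if it contains no hyperedge. Denial constraints with at most $\rho$ atoms give rank at most $\rho$, after the facts that violate a constraint on their own are discarded. In particular, FDs give a conflict graph.

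\subsection{Preferred Repairs}

A \emph{priority relation} $\succ$ is an acyclic relation on $I$ that relates only neighbors. It is \emph{total} if it relates every two neighbors. Let $J$ and $J'$ be distinct consistent sets. Then $J$ is a \emph{Pareto improvement} of $J'$ if some fact of $J\setminus J'$ is preferred to all facts of $J'\setminus J$. It is a \emph{global improvement} of $J'$ if for each $f'\in J'\setminus J$ there is $f\in J\setminus J'$ with $f\succ f'$.

A consistent set is a \emph{p-repair} if it has no Pareto improvement, and a \emph{g-repair} if it has no global improvement. It is a \emph{c-repair} if it is a g-repair for some total priority relation that contains $\succ$. The \emph{greedy repair} of a linear order on $I$ is obtained by scanning the facts from best to worst and keeping each one that preserves consistency.

\begin{proposition}[\cite{SCM}]\label{prop:known}
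The c-repairs are the greedy repairs of the linear orders that extend $\succ$. Every c-repair is a g-repair, and every g-repair is a p-repair. A total priority relation has exactly one c-repair.
\end{proposition}

\section{Elicitation}

A \emph{user} is a total priority relation, and its c-repair is \emph{the user's repair}. A \emph{question} is a pair of neighbors, and its \emph{answer} says which of the two the user prefers. At any time, the answers obtained so far form a priority relation.

\begin{definition}
Let x be p, g or c. An \emph{x-strategy} is a randomized algorithm that is given $(I,\graph)$, asks questions adaptively, and stops only when the answers have exactly one x-repair. Its \emph{cost} on $(I,\graph)$ is the maximum, over all users, of the expected number of questions.
\end{definition}

The user's repair is always a c-repair of the answers, so it is the one that remains at the end. A strategy therefore never errs; only its cost is random. By Proposition~\ref{prop:known}, a p-strategy is a g-strategy, and a g-strategy is a c-strategy.

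\begin{example}
Let each attribute of $\mathit{Office}(\mathrm{person},\mathrm{room})$ be a key, and take
\[f_1=(\mathsf{Ann},1),\quad f_2=(\mathsf{Ann},2),\quad f_3=(\mathsf{Bob},2),\quad f_4=(\mathsf{Bob},1).\]
The conflict graph is a cycle, and the repairs are $\{f_1,f_3\}$ and $\{f_2,f_4\}$. Suppose that the user prefers smaller indices. The answers $f_1\succ f_2$ and $f_2\succ f_3$ leave two c-repairs. The answers $f_1\succ f_2$ and $f_3\succ f_4$ leave one g-repair but two p-repairs. The answers $f_1\succ f_2$ and $f_1\succ f_4$ leave one p-repair.
\end{example}

\section{Preliminary Insights}

We begin with conditions for stopping. The first follows an argument of Kimelfeld et al.~\cite{KLP}.

\begin{lemma}\label{lem:stop}
Let $\succ$ be a priority relation and $J$ a consistent set.
\begin{enumerate}
\item Suppose that every $f\notin J$ lies in a hyperedge whose other facts belong to $J$ and are preferred to $f$. Then $J$ is the only g-repair.
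\item Suppose that $\graph$ is a graph, and that $J$ is built by repeatedly taking a fact that is preferred to all its remaining neighbors and removing it together with them, until no fact remains. Then $J$ is the only p-repair.
\item If no fact is preferred to $f$, then some c-repair contains $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $J'\ne J$ be consistent. For $f\in J'\setminus J$, the given hyperedge has a fact outside $J'$. That fact is in $J$ and is preferred to $f$. Hence $J$ is a global improvement of $J'$. A g-repair exists, so it is $J$.

(2) Let $v_1,v_2,\dots$ be the facts taken. A p-repair that contains $v_1,\dots,v_{i-1}$ contains none of their neighbors. It must then contain $v_i$, since otherwise adding $v_i$ and dropping its neighbors is a Pareto improvement. So every p-repair contains $J$, which is maximal.

(3) Take a linear extension that starts with $f$.
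\end{proof}

By Part~3, a c-strategy needs $n-1$ questions when all facts share a key value. By Part~1, for rank $\rho$ there is always a sufficient set of fewer than $\rho n$ answers. The difficulty is to find one.

Learning the user's entire relation is too expensive. Under a single FD, the conflict graph can be complete bipartite with $n/2$ facts on each side. Suppose that the user prefers the left side to the right. Reversing any one pair keeps the relation acyclic, so none of the $n^2/4$ answers follows from the others.

\section{Conflict Graphs}\label{sec:graphs}

In this section we prove our main upper bound.

\begin{theorem}\label{thm:graphs}
There is a p-strategy that runs in expected polynomial time and has cost $O(n\log^6 n)$ on every conflict graph with $n$ facts.
\end{theorem}

\subsection{Notation and Outline}

Fix the user and a linear order that extends the user's relation. The words \emph{better} and \emph{worse} refer to this order. Let $\lambda=\lceil\log_2 n\rceil+1$, and let $G$ be a graph on $I$ whose edges are pairs of neighbors. A \emph{prediction} is an orientation of $G$, where an arc $t\to w$ predicts that $t$ is better than $w$. A wrong arc is a \emph{mistake}.

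We describe an algorithm $\mathsf{Search}$ that is given a prediction with an unknown number $m$ of mistakes. It deletes facts one at a time, and a fact is \emph{alive} until it is deleted. The digraph $P$ consists of the alive facts and the predicted arcs among them. An arc that is found to be a mistake is removed from $P$ (not reversed), so $P$ only shrinks.

Suppose that $v$ has no incoming arc in $P$, and we check it against its alive neighbors. If $v$ is better than all of them, then they can be discarded, and this pays for the check. A \emph{failed} check, however, may ask $n$ questions and discard nothing. Since even our best prediction has about $n$ mistakes, failed checks could cost $n^2$ in total. We order the neighbors so that they cost nearly $n$ in total. The same algorithm will also produce the prediction.

\subsection{Weights and Snapshots}

Let $\In(w)$ consist of $w$ and its in-neighbors in $P$, and let $\Out(t)$ consist of $t$ and its out-neighbors. Each fact $t$ has a weight $\wt(t)$, initially $1$. Let $W(w)$ be the total weight of $\In(w)$. The weights are \emph{balanced} if, for every alive $t$ and every $k\in\{1,2,4,\dots\}$, at most $k$ facts $w\in\Out(t)$ have $W(w)\le k$. Rounding $W(w)$ up to a power of two, we see that balanced weights satisfy
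\begin{equation}\label{eq:balance}
|\{u\in\Out(t): W(u)\le W(w)\}|\le 2W(w)\quad\text{for all alive } t,w.
\end{equation}
So if we scan $\Out(t)$ by increasing $W$ and meet $w$ late, then much weight is predicted to be at least as good as $w$. We will charge the scan to that weight.

To \emph{rebalance}, repeat the following \emph{boost} while some pair $(t,k)$ violates the condition. Choose a set $B\subseteq\Out(t)$ of $k$ facts $w$ with $W(w)\le k$, and multiply the weight of every alive fact $x$ by $1+|\Out(x)\cap B|/k$.

\begin{lemma}\label{lem:weights}
However $P$ shrinks, there are $O(n\lambda)$ boosts, no weight exceeds $2n$, and the final weights of all facts sum to at most $3n\lambda^2$.
\end{lemma}

The weight of $\In(w)$ might rest on mistakes, so we test it by sampling. Each alive fact $w$ holds a \emph{snapshot} $s_w$, which is a copy of the weights on $\In(w)$ at some moment. We write $|s_w|$ for its total mass. The snapshot \emph{expires} when one of the following happens.
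\begin{itemize}
\item[(a)] Deleted facts carry at least a quarter of its mass.
\item[(b)] An arc into $w$ is removed as a mistake.
\item[(c)] $W(w)\ge2|s_w|$.
\end{itemize}
A snapshot \emph{ends} when it expires or $w$ is deleted. Each new snapshot is \emph{audited}: for a sufficiently large constant $C$, we draw $C\lambda$ facts $t$ independently in proportion to $s_w$, and ask $\{t,w\}$ whenever $t\ne w$. It \emph{passes} if no mistake is found. It is \emph{misleading} if facts worse than $w$ carry more than a quarter of its mass.

To \emph{stabilize} is to remove the known mistakes from $P$, rebalance, and take and audit new snapshots in place of the missing or expired ones, repeating until no audit finds a mistake. In the resulting \emph{stable} state, the weights are balanced and every snapshot is unexpired and has passed its audit.

\begin{lemma}\label{lem:snapshots}
If facts are deleted one at a time and only in stable states, then $O(n\lambda^4+m\lambda)$ snapshots are taken. The probability that some misleading snapshot passes its audit is at most $n^{-2}$.
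\end{lemma}

\subsection{Algorithm}

The algorithm is shown in Figure~\ref{fig:search}. It keeps a stack of facts, each better than the one below it. A fact $w$ on the stack has two sets, which are fixed when it is pushed and are empty unless $\mathsf{Descend}$ fills them. The facts of $\Pend(w)$ are at least as good as $w$, and those of $\Beaten(w)$ are worse than $w$.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Algorithm} $\mathsf{Search}$. Stabilize at the start, after every step, and after every deletion. While a fact is alive or the stack is nonempty, perform the first step that applies. Here $v$ is the top of the stack.
\begin{enumerate}
\item If the stack is empty, push any alive fact.
\item If an answer has said that an alive fact $u$ is better than $v$, push $u$.
\item If $v$ is deleted, pop it.
\item If $P$ has an arc $u\to v$, ask $\{u,v\}$.
\item Otherwise $v$ is \emph{ready}. Apply the policy (Section~\ref{sec:policies}).
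\end{enumerate}
\textbf{Subroutine} $\mathsf{Descend}(w)$, for a candidate $w$ of price $i$ that is better than $v$.
\begin{enumerate}
\item[D1.] Compare $v$ with the first $i$ candidates of the heat list. Put those that are worse than $v$ in $\Beaten(w)$.
\item[D2.] Scan the alive facts $t$ of the snapshot $s_w$ by increasing depth. Add $t$ to $\Pend(w)$ if $t=w$ or if the question $\{t,w\}$ shows that $t$ is better. Stop as soon as $\Pend(w)$ has mass at least $i/16$ in $s_w$.
\item[D3.] Push $w$.
\end{enumerate}
\hrule
\caption{The search algorithm}\label{fig:search}
\end{figure}

Let $v$ be ready. Its \emph{candidates} are its out-neighbors in $P$ that lie in no beaten set on the stack. Number the stack positions $1,2,\dots$ from the bottom. The \emph{depth} of a fact is the largest position whose pending set contains it, or $0$ if there is none. The \emph{heat} of a candidate $u$ is the largest $a\ge0$ such that facts of depth at least $a$ carry at least a quarter of the mass of $s_u$.

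We list the candidates twice: by increasing $W$, and by decreasing heat (the \emph{heat list}). The \emph{price} of a candidate is the smaller of its two positions. At most two candidates have any given price. By~\eqref{eq:balance} and rule~(c),
\begin{equation}\label{eq:price}
\mathrm{price}(w)\le 2W(w)<4|s_w|.
\end{equation}

We record two properties. First, a fact is pushed only while alive and popped only when deleted, so it is pushed at most once. Because of Step~2, all of $\Pend(w)$ is deleted before $w$ is popped. Second,
\begin{equation}\label{eq:candidates}
\text{every alive $G$-neighbor $u$ that is better than a ready $v$ is a candidate.}
\end{equation}
Indeed, the prediction is not $u\to v$, as that arc would still be in $P$ and Step~4 would apply. The arc $v\to u$ has not been removed, as Step~2 would apply. Finally, all facts in the beaten sets are worse than $v$.

The next lemma is the core of the analysis. It holds for every policy that deletes facts only in stable states and pushes them only through $\mathsf{Descend}$.

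\begin{lemma}\label{lem:prices}
The prices of all calls to $\mathsf{Descend}$ sum to $O(n\lambda^5+m\lambda^2)$ in expectation.
\end{lemma}

The idea is to charge a call to the weight of its pending set, which must be deleted before $w$ is popped. The obstacle is that nested calls may charge the same weight. In that case $w$ has high heat. So do the candidates compared in D1, and the call can be charged to the ending of their snapshots. A decomposition into heavy paths ensures that nothing is charged more than $\lambda$ times. The proofs of the lemmas of this section are in Appendix~\ref{app:graphs}.

A call of price $i$ asks at most $2i$ questions besides those that reveal mistakes. A question in Step~4 reveals a mistake or leads to a push. Adding the audits, we conclude that
\begin{equation}\label{eq:overhead}
\text{Step 4, the audits and $\mathsf{Descend}$ ask $O(n\lambda^5+m\lambda^2)$ expected questions.}
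\end{equation}

\subsection{Two Policies}\label{sec:policies}

Both policies delete facts only in steps that have found no mistake, so deletions occur in stable states.

\paragraph{Learning.} This policy has an integer parameter $K\ge2$. With probability $1/K$, delete $v$. Otherwise select at most one candidate, where $w$ is selected with probability $1/(2\lambda\cdot\mathrm{price}(w))$. These probabilities sum to at most one. Ask $\{v,w\}$, and call $\mathsf{Descend}(w)$ if $w$ is better. The order of deletion is output as a new prediction, with earlier facts predicted better.

\begin{lemma}\label{lem:learn}
With the learning policy, $\mathsf{Search}$ asks $O(nK+n\lambda^5+m\lambda^2)$ expected questions. Its output has $O((n\lambda^6+m\lambda^3)/K)$ expected mistakes on $G$.
\end{lemma}

An arbitrary initial prediction may have $n^2$ mistakes. We therefore apply the lemma to a growing sequence of random subgraphs.

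\begin{lemma}\label{lem:bootstrap}
With $O(n\lambda^6)$ expected questions, one can find a prediction with $O(n\lambda)$ expected mistakes on $G$.
\end{lemma}

\paragraph{Cleaning.} Compare $v$ with its candidates by increasing price. At the first candidate $w$ that is better than $v$, stop and call $\mathsf{Descend}(w)$. If there is none, \emph{accept} $v$: compare it with all its alive neighbors, and delete them and $v$.

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Let $G=\graph$. Obtain a prediction from Lemma~\ref{lem:bootstrap}, and run $\mathsf{Search}$ with the cleaning policy. By~\eqref{eq:candidates}, an accepted fact is better than all its alive neighbors, and the answers say so. By Lemma~\ref{lem:stop}(2), the accepted facts form the only p-repair.

A step that accepts $v$ asks at most two questions per deleted fact. A step that calls $\mathsf{Descend}$ at price $i$ asks at most $2i$ questions before the call. By Lemma~\ref{lem:prices} and~\eqref{eq:overhead}, this run asks $O(n\lambda^5)$ expected questions, so the total is $O(n\lambda^6)$. The expected number of steps is polynomial, and by Lemma~\ref{lem:weights} the weights have polynomially many bits.
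\end{proof}

\section{Conflict Hypergraphs}\label{sec:hyper}

When conflicts are triples, accepting a fact no longer discards its neighbors, so even a successful check goes unpaid. The following theorems show that the exponent then rises to $3/2$.

\begin{theorem}\label{thm:hyper}
There is a g-strategy that runs in expected polynomial time and has cost $O(\sqrt\rho\,n^{3/2}\log^3 n)$ on every conflict hypergraph of rank $\rho$ with $n$ facts.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all large $n$ there is a conflict hypergraph of rank three, with $n$ facts, on which every c-strategy has cost at least $n^{3/2-o(1)}$. The same lower bound holds for instances of a fixed schema with two denial constraints, of three and four atoms, without built-in predicates.
\end{theorem}

\subsection{Proof of the Upper Bound}

Let $G$ consist of all pairs of neighbors. Apply Lemma~\ref{lem:bootstrap}, and then Lemma~\ref{lem:learn} with $K=\lceil\lambda^3\sqrt{\rho n}\rceil$. This takes $O(nK+n\lambda^6)$ expected questions and leaves $O(n\lambda^6/K)$ expected mistakes.

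Now repeat the following, reversing each mistake that is found. If the prediction has a directed cycle, ask about the arcs of a simple one. Otherwise compute its greedy repair, and compare each rejected fact with the other facts of a hyperedge that caused the rejection. If all these answers agree with the prediction, stop. This is correct by Lemma~\ref{lem:stop}(1).

Each iteration asks at most $\rho n$ questions, and each one but the last corrects a mistake. The expected total is $O(nK+n\lambda^6+\rho n+\rho n^2\lambda^6/K)$, which proves Theorem~\ref{thm:hyper}.

\subsection{Circuits with Hidden Links}

For the lower bound, we make the greedy repair evaluate a circuit whose wiring is partly hidden in the user's priorities. Let $h\ge2$ and $R=2^h$, and let $p$ be a prime between $2h^2R$ and $4h^2R$. By Behrend's theorem~\cite{Behrend}, there is a set $Q$ of $p$ positive integers, each at most $p^{1+o(1)}$, in which $q'+q''=2q$ implies $q'=q''=q$. Let $M=2\max Q+1$. Then $M=R^{1+o(1)}$, and the same implication holds modulo $M$.

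A \emph{value} is an element of $\mathbb Z_M\cup\{\bot\}$, encoded in binary. A \emph{linked circuit} is a network of NOR gates of fan-in at most two and of \emph{links}, where a link has one input value and one output value. A \emph{configuration} declares each link either \emph{off}, or \emph{on} with a \emph{setting} $(x,q)\in\mathbb Z_M\times Q$. A link that is on and receives its own $x$ \emph{fires} and outputs $x-q$. In every other case a link outputs $\bot$.

The configuration is \emph{acyclic} if the network has no directed cycle after each link that is off is replaced with the constant $\bot$. All values are then well defined. A \emph{test} asks whether a given link is on with a given setting.

\begin{lemma}\label{lem:links}
Consider a linked circuit with $g$ gates and $l$ links that has an acyclic configuration. There are a conflict hypergraph of rank three with $O(g+lM\log M)$ facts and binary edges, and a user for each acyclic configuration, such that the following hold.
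\begin{enumerate}
\item Each question either has the same answer for all these users, or is equivalent to one test.
\item A c-strategy must test the true setting of every link that fires.
\end{enumerate}
\end{lemma}

\subsection{The Hard Circuit}

We will have $R$ rounds, each of which hides a link among at least $R^2$ possible tests. This link has to fire, so the number of the round must be delivered to it. The rest of the circuit makes that delivery without disclosing the destination.

\paragraph{Routes.} The \emph{rounds} are $0,\dots,R-1$. A \emph{window} is a set of rounds of the form $[j2^i,(j+1)2^i)$. For $0\le i\le h$, a \emph{node} of level $i$ is a triple $(c,u,\omega)$, where $1\le c\le h$, $u\in\{0,1\}^i$, and $\omega$ is a window of length $2^i$. If $i\ge1$, its \emph{first} and \emph{second parents} are obtained by dropping the last bit of $u$ and replacing $\omega$ with its first or second half. Thus the nodes form $h$ butterfly networks. The $hR$ nodes of level $h$ are the \emph{leaves}.

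A \emph{route} for round $r$ is a path from parent to child that starts at a node with window $\{r\}$ and ends at a leaf. There is one for each leaf. If the smallest window containing $r$ and $r'$ has length $2^i$, then a route for $r'$ meets $2^{h-i}$ of the routes for $r$. There are $2^{i-1}$ such rounds $r'$. Hence the routes of all other rounds meet at most $hR/2$ of the routes for $r$, and so
\begin{equation}\label{eq:free}
\text{given routes for all other rounds, at least $R$ routes for $r$ avoid them.}
\end{equation}

\paragraph{The circuit.} It has three parts.

\emph{Forward.} Each node $\nu$ computes an $h$-bit number $\val(\nu)$. At level $0$, this is the round in its window. Any other node has $h+1$ links called \emph{relays}, and uses a value $\key(\nu)$ defined below. Relay $0$ receives $\key(\nu)$. Relay $b\ge1$ receives $\key(\nu)$ if bit $b$ of the second parent's $\val$ is $1$, and $\bot$ otherwise. If relay $0$ fires, then the bits of $\val(\nu)$ record which other relays fire. If it does not, then $\val(\nu)$ is the first parent's $\val$.

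\emph{Backward.} Each leaf $\nu$ has a \emph{main link} with input $\val(\nu)$ and output $\back(\nu)$. Each node $\nu$ of positive level has a \emph{return link} to each parent, with input $\back(\nu)$. For a non-leaf, $\back$ is the first output other than $\bot$ of the two return links that enter it, or $\bot$ if there is none. In the same way, $\back(r)$ is taken from the values $\back(\nu)$ of the $h$ nodes with window $\{r\}$.

\emph{Keys.} Let $L=2h^2$. Round $r$ has $h$ groups, numbered $0,\dots,h-1$, of $L$ \emph{share links} each, all with input $\back(r)$. When one fires, the circuit subtracts its output from its input to obtain its $q$. A fixed bijection maps $q\in Q$ to an element of $\mathbb F_p=\{0,\dots,p-1\}$, called a \emph{share}.

Let $\omega$ be a window of length $\ell=2^i$ that is the first half of a larger window. Its rounds have $L\ell$ shares in group $i$. These are the values, at $L\ell$ fixed points, of a unique polynomial $F_\omega$ over $\mathbb F_p$ of degree less than $L\ell$. There are $2h\ell$ nodes whose window has first half $\omega$. Their keys are the values of $F_\omega$ at $2h\ell$ further points. There are enough points, since $(L+2h)\ell\le p$.

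The circuit has $O(h^3R)$ links, and each needs $R^{1+o(1)}$ gates around it, including a table for the bijection. Each of the $O(h^2R)$ keys is a fixed linear combination of $O(h^2R)$ shares. So Lemma~\ref{lem:links} gives a hypergraph with at most $R^{2+o(1)}$ facts.

\paragraph{The random configuration.} Choose uniformly a system of node-disjoint routes, one for each round. Such systems exist by~\eqref{eq:free}. Independently, choose a uniform $q_e\in Q$ for every link $e$. A link $e$ that is on has a setting $(x,q_e)$, as follows.
\begin{itemize}
\item The main link at the end of the route of $r$ is on, with $x=r$.
\item The return links along that route are on. The $x$ of each is $x'-q'$, where $(x',q')$ is the setting of the preceding link on the way back from the leaf.
\item The share links of $r$ are on, with $x$ obtained in the same way from the last return link.
\item A node $\nu$ of positive level is \emph{early} if it lies on the route of a round from the first half of its window, and \emph{late} otherwise. The relays of a late node are on, and their $x$ is the key of $\nu$ determined by the chosen $q_e$.
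\end{itemize}
All other links are off.

\begin{lemma}\label{lem:fires}
The configuration is always acyclic, and the main links of all $R$ routes fire.
\end{lemma}

\begin{lemma}\label{lem:tests}
An algorithm that makes at most $R^3/25$ tests has probability at most $1/2$ of testing the true settings of all these $R$ main links.
\end{lemma}

The polynomials are needed for Lemma~\ref{lem:tests}. The relays record where the routes went, so an algorithm that knew many keys could locate the routes cheaply. With our choice, a key stays hidden until almost all rounds in its half-window have been found. The three lemmas are proved in Appendix~\ref{app:hyper}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:links}--\ref{lem:tests}, every c-strategy asks more than $R^3/25$ questions with probability at least $1/2$ against the random user. So its cost is at least $R^3/50$. Given $n$, take the largest $R$ whose hypergraph has at most $n$ facts, and add isolated facts. Then $R\ge n^{1/2-o(1)}$, which gives the bound. The fixed schema is described in Appendix~\ref{app:schema}.
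\end{proof}

\section{Related Work}\label{sec:related}

Work on prioritized repairs has studied the uniqueness, counting and enumeration of optimal repairs when the priorities are given~\cite{SCM,KLP,KLP2,BB}. Systems such as that of Yakout et al.~\cite{Yakout} consult a user during cleaning, in a model of value updates. We are not aware of earlier bounds on the number of priorities that must be elicited. One special case follows from work on matchings. Under two keys, facts are the edges of a bipartite multigraph, and Preis~\cite{Preis} finds the greedy matching with linearly many comparisons of adjacent edges.

In generalized sorting~\cite{HKK}, only the edges of a graph may be compared, and the hidden orientation is promised to have a directed Hamiltonian path. The bound $\tilde O(n^{3/2})$ of Huang, Kannan and Khanna was improved for sparse graphs~\cite{KN} and then for all graphs~\cite{BF}. Khanna, Putterman and Song obtained $O(n\log^4 n)$ with a prediction-based algorithm (see~\cite{DM}), and the optimal $O(n\log n)$ followed~\cite{DM,Poly}. Predictions were introduced to that problem by Lu et al.~\cite{Lu}. Lemmas~\ref{lem:learn} and~\ref{lem:bootstrap} are in the spirit of this line of work, and we claim no novelty for the fact that good predictions can be learned. Without the promise, the orientation cannot be verified with $o(n^2)$ questions. Theorem~\ref{thm:lower} shows that a good prediction is not enough either: Lemma~\ref{lem:bootstrap} applies to its instances, and they still need $n^{3/2-o(1)}$ questions.

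Several of our tools are borrowed. Skipping facts that are already known to be worse is how Kuszmaul and Narayanan~\cite{KN} find a first vertex. The boosts resemble the multiplicative updates of online set cover~\cite{AAABN} and of congestion balancing in shrinking graphs~\cite{BGS}. Heavy paths are due to Sleator and Tarjan~\cite{ST}. A link is implemented by the triple system of Ruzsa and Szemer\'edi~\cite{RS}, and the keys use Shamir's idea of sharing secrets by polynomials~\cite{Shamir}.

\section{Concluding Remarks}

We studied how many priorities must be elicited before a single optimal repair remains. Under the global and completion semantics, the worst-case cost is $n^{1+o(1)}$ for conflicts of size two and $n^{3/2+o(1)}$ for every larger fixed rank. Under the Pareto semantics, the result for graphs and the lower bound for hypergraphs hold as well, but we have no matching upper bound for hypergraphs.

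Other questions remain. We did not optimize the logarithmic factors, which would have to shrink for the strategy to be practical, and we know of no superlinear lower bound for graphs. We also do not know whether randomization is necessary. It would be natural to classify the fixed sets of denial constraints by their exponent, and to treat users who sometimes decline to answer or answer inconsistently.

\begin{thebibliography}{99}
\small
\bibitem{AAABN} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. In \emph{STOC}, 2003.
\bibitem{ABC} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.
\bibitem{BF} S.~Behnezhad and S.~Ferrante. Generalized sorting via four-cycles. arXiv:2611.06745, 2026.
\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.
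\bibitem{BGS} A.~Bernstein, M.~Probst Gutenberg, and T.~Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. In \emph{FOCS}, 2020.
\bibitem{BB} M.~Bienvenu and C.~Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. arXiv:2003.05746, 2020.
\bibitem{DM} M.~Daliri and L.~Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.
\bibitem{HKK} Z.~Huang, S.~Kannan, and S.~Khanna. Algorithms for the generalized sorting problem. In \emph{FOCS}, 2011.
\bibitem{KLP} B.~Kimelfeld, E.~Livshits, and L.~Peterfreund. Unambiguous prioritized repairing of databases. arXiv:1603.01820, 2016.
\bibitem{KLP2} B.~Kimelfeld, E.~Livshits, and L.~Peterfreund. Counting and enumerating preferred database repairs. \emph{Theor. Comput. Sci.}, 2020.
\bibitem{KN} W.~Kuszmaul and S.~Narayanan. Stochastic and worst-case generalized sorting revisited. In \emph{FOCS}, 2021.
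\bibitem{Lu} P.~Lu, X.~Ren, E.~Sun, and Y.~Zhang. Generalized sorting with predictions. arXiv:2011.00172, 2020.
\bibitem{Poly} Optimal generalized sorting in polynomial time. arXiv:2612.27929, 2026.
\bibitem{Preis} R.~Preis. Linear time $\frac12$-approximation algorithm for maximum weighted matching in general graphs. In \emph{STACS}, 1999.
\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18, 1978.
\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 22, 1979.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26, 1983.
\bibitem{SCM} S.~Staworko, J.~Chomicki, and J.~Marcinkowski. Prioritized repairing and consistent query answering in relational databases. \emph{Ann. Math. Artif. Intell.}, 64:209--246, 2012.
\bibitem{Yakout} M.~Yakout, A.~K. Elmagarmid, J.~Neville, M.~Ouzzani, and I.~F. Ilyas. Guided data repair. \emph{PVLDB}, 4, 2011.
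\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:graphs}}\label{app:graphs}

\subsection{Proof of Lemma~\ref{lem:weights}}

A boost has $k<n$, and it adds total weight $\sum_{w\in B}W(w)/k\le k$. It changes $\wt(x)$ only if $x\in\In(w)$ for some $w\in B$, in which case $\wt(x)\le k$. It at most doubles that weight. Hence no weight exceeds $2n\le2^\lambda$.

Fix $k$, and let $(t_1,B_1),\dots,(t_N,B_N)$ be the boosts with this $k$ so far, in order. Since $P$ only shrinks, for $i\le j$ the fact $t_j$ is alive at boost $i$, and $B_j\subseteq\Out(t_j)$ at that time. So boost $i$ multiplies $\wt(t_j)$ by at least $1+|B_i\cap B_j|/k\ge2^{|B_i\cap B_j|/k}$. It follows that $\sum_{i\le j}|B_i\cap B_j|\le k\lambda$ for every $j$.

Let $a_w$ be the number of sets $B_i$ that contain $w$, so that $\sum_w a_w=Nk$. Summing over $j$ and applying Cauchy--Schwarz gives
\[\frac{(Nk)^2}{2n}\le\sum_w\frac{a_w(a_w+1)}2=\sum_j\sum_{i\le j}|B_i\cap B_j|\le Nk\lambda .\]
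Thus $Nk\le2n\lambda$. There are at most $\lambda$ values of $k$, so the total weight is at most $n+2n\lambda^2$. The number of boosts is at most $\sum_k 2n\lambda/k\le4n\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:snapshots}}

At most $m$ snapshots expire by rule~(b). For rule~(a), consider the deletion of a fact $t$. The state is stable, so by rule~(b) the fact $t$ occurs in $s_w$ only if $w\in\Out(t)$. If $w$ is the $j$th member of $\Out(t)$ by increasing $W$, then $|s_w|>W(w)/2\ge j/4$ by~\eqref{eq:balance}. Weights never decrease, so
\[\sum_w\frac{s_w(t)}{|s_w|}\le\wt(t)\sum_{j\le n}\frac4j\le4\lambda\,\wt(t).\]
By Lemma~\ref{lem:weights}, these sums total at most $12n\lambda^3$ over all deletions. A snapshot that expires by rule~(a) contributes at least $1/4$ to this total, so there are at most $48n\lambda^3$ of them.

When a snapshot expires by rule~(c), the next one has at least twice its mass. Masses lie between $1$ and $2n^2$, so for each fact this happens at most $2\lambda$ times in a row. The number of snapshots is therefore at most $(2\lambda+1)(n+m+48n\lambda^3)$.

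Given everything that precedes its audit, a misleading snapshot passes with probability at most $(3/4)^{C\lambda}$. Since $m\le n^2$, there are polynomially many audits, and a union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:prices}}

There are at most $n$ calls, each of price at most $n$. By Lemma~\ref{lem:snapshots}, the runs in which a misleading snapshot passes its audit contribute at most $1$ to the expectation. Fix any other run.

Form a forest on the pushed facts, where the parent of a fact is the one directly below it on the stack. Join each non-leaf to a child with the most descendants. This partitions the forest into \emph{heavy paths}. Moving to any other child at least halves the size of the subtree, so the stack meets at most $\lambda$ heavy paths at any time. The \emph{lifetime} of a heavy path runs from the step that pushes its first fact to the step that pops that fact. Every moment lies in at most $\lambda$ lifetimes.

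Fix a heavy path $w_1,w_2,\dots$, and let $a$ be the stack position of $w_1$. Suppose that $w_j$ is pushed by a call of price $i$, made while $v$ is on top. At that time, the stack positions from $a$ upward hold exactly $w_1,\dots,w_{j-1}$. So the facts of depth at least $a$ are those of
\[Y_j=\Pend(w_1)\cup\dots\cup\Pend(w_{j-1}).\]
Each fact of a pending set on the path is alive when it is put there, and is deleted within the lifetime of the path. There are two cases.

\paragraph{The heat of $w_j$ is less than $a$.} In the snapshot of $w_j$, the set $Y_j$ carries less than a quarter of the mass, and so do the deleted facts. The facts worse than $w_j$ carry at most a quarter. By~\eqref{eq:price}, the remaining facts have mass more than $i/16$. Step~D2 scans all of them before any fact of $Y_j$. Hence $\Pend(w_j)$ is disjoint from $Y_j$ and has weight at least $i/16$.

The pending sets of the calls of this kind on the path are therefore pairwise disjoint. So their prices sum to at most $16$ times the weight deleted during the lifetime of the path.

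\paragraph{The heat of $w_j$ is at least $a$.} The position of $w_j$ in the heat list is at least $i$, so all $i$ candidates compared in D1 have heat at least $a$. Let $u$ be one of them. If $u$ is better than $v$, then the arc $v\to u$ is removed as a mistake. This happens at most $m$ times in the whole run.

Otherwise $u\in\Beaten(w_j)$. At least a quarter of the mass of its current snapshot lies on $Y_j$, so this snapshot ends within the lifetime of the path. Moreover, the beaten sets along the path are pairwise disjoint, since a fact in a beaten set on the stack is not a candidate. So, apart from mistakes, the prices of the calls of this kind on the path sum to at most the number of snapshots that end during its lifetime.

\medskip
Now sum over the heavy paths. Each deletion and each ending of a snapshot is counted at most $\lambda$ times. By Lemmas~\ref{lem:weights} and~\ref{lem:snapshots}, the total is at most
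\[m+\lambda\bigl(48n\lambda^2+O(n\lambda^4+m\lambda)\bigr)=O(n\lambda^5+m\lambda^2).\]
\qed

\subsection{Proof of Lemma~\ref{lem:learn}}

Each application of the policy deletes a fact with probability $1/K$, so the expected number of applications is $nK$. Each asks at most one question outside $\mathsf{Descend}$. With~\eqref{eq:overhead}, this gives the first bound.

Charge each mistake of the output to the deletion of its earlier endpoint. Consider an application of the policy in which $b$ candidates are better than $v$. By~\eqref{eq:candidates}, deleting $v$ is charged exactly $b$ mistakes, so the conditional expectation of the charge is $b/K$. The conditional expectation of the price paid to $\mathsf{Descend}$ in this application is $(1-1/K)\,b/(2\lambda)\ge b/(4\lambda)$. Summing over all applications, the expected number of mistakes is at most $4\lambda/K$ times the expected sum of prices. Lemma~\ref{lem:prices} gives the second bound. \qed

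\subsection{Proof of Lemma~\ref{lem:bootstrap}}

Let $G_\lambda=G$, and obtain $G_{j-1}$ from $G_j$ by keeping each edge independently with probability $1/2$. For a linear order $\sigma$, let $\err_j(\sigma)$ be its number of mistakes on $G_j$. Let $\sigma_0$ be arbitrary. For $j=1,\dots,\lambda$, obtain $\sigma_j$ by a fresh run of the learning policy on $G_j$, with the prediction given by $\sigma_{j-1}$. Put $\mu_j=\mathbb E[\err_j(\sigma_j)]$. The expected number of edges of $G_0$ is at most $n$, so $\mu_0\le n$.

Condition on $G_j$. If $\err_j(\sigma)=x\ge16(n+2)\ln n$, then by the Chernoff bound $\err_{j-1}(\sigma)<x/4$ has probability at most $e^{-x/16}\le n^{-n-2}$. So, except with probability $n^{-2}$, all $n!$ orders satisfy $\err_j(\sigma)\le4\,\err_{j-1}(\sigma)+O(n\lambda)$. In particular,
\[\mathbb E[\err_j(\sigma_{j-1})]\le4\mu_{j-1}+O(n\lambda).\]
Let $K$ be a sufficiently large constant times $\lambda^5$. Lemma~\ref{lem:learn} then gives
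\[\mu_j\le n\lambda+\tfrac18\,\mathbb E[\err_j(\sigma_{j-1})]\le\tfrac12\mu_{j-1}+O(n\lambda).\]
Hence $\mu_j=O(n\lambda)$ for all $j$, and each of the $\lambda$ runs asks $O(n\lambda^5)$ expected questions. \qed

\section{Proofs for Section~\ref{sec:hyper}}\label{app:hyper}

\subsection{Proof of Lemma~\ref{lem:links}}

\paragraph{Construction.} Each gate is a fact, and each wire is a binary edge. If a gate comes after its inputs and before everything it feeds, then the greedy repair keeps it exactly when it keeps none of its inputs. So membership in the repair evaluates NOR.

Each link has its own facts $t_x$, $z_x$ and $d_x$ for $x\in\mathbb Z_M$, with the hyperedges
\[\{t_{x-q},\,z_x,\,d_{x+q}\}\qquad(x\in\mathbb Z_M,\ q\in Q).\]
Since $M$ is odd, any two facts of such a triple determine $(x,q)$. Moreover, $z_x$ is the only $z$-fact that neighbors both $t_{x-q}$ and $d_{x+q}$. Indeed, a common neighbor $z_y$ gives $q',q''\in Q$ with $y=x-q+q'$ and $x+q=y+q''$. Then $q'+q''=2q$, so $q'=q$ and $y=x$.

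The link also has two circuits of $O(M\log M)$ gates. Its \emph{decoder} computes, for each $x$, whether the input differs from $x$, and the resulting gate has a wire to $z_x$. Its \emph{encoder} is fed by the $t$-facts. It outputs $x$ if $t_x$ is the only one missing from the repair, and $\bot$ if none is missing.

The \emph{default} answers prefer the tail of a wire to its head. Within a triple, they prefer $t$ to $z$ and $d$, and prefer $z$ to $d$.

\paragraph{The user.} Fix an acyclic configuration. For a link that is on with setting $(x,q)$, write $t^*=t_{x-q}$, $z^*=z_x$ and $d^*=d_{x+q}$. Its \emph{core} is the sequence formed by the $z$-neighbors of $d^*$, then $d^*$, then $t^*$. The user is given by the following linear order, from best to worst.
\begin{enumerate}
\item The $t$-facts that are in no core.
\item The gates and cores in topological order, with each core after the decoder and before the encoder of its link. This is possible because the configuration is acyclic.
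\item The remaining $z$-facts, and then the remaining $d$-facts.
\end{enumerate}
All wires agree with the default, and so do all pairs that involve a $t$-fact outside the cores. Every $d$-fact follows all its $z$-neighbors. By the property above, the only neighbors of $t^*$ in its core are $z^*$ and $d^*$, and its other neighbors come later. So the answers differ from the default exactly on the pairs $\{t^*,z^*\}$ and $\{t^*,d^*\}$ of the links that are on. Each such pair determines its link and setting. This proves Part~1.

\paragraph{The repair.} The $t$-facts outside the cores are all kept, so a link that is off outputs $\bot$. Consider a link that is on. A fact $z_y$ of its core precedes the $d$-fact of each of its triples, so it is kept exactly when the input is $y$. The only hyperedge that ends at $t^*$ is $\{z^*,d^*,t^*\}$.

If the input is not $x$, then $z^*$ is rejected, $t^*$ is kept, and the output is $\bot$. If the input is $x$, then $z^*$ is the only $z$-neighbor of $d^*$ that is kept. As $t^*$ comes later, $d^*$ is kept as well. Then $t^*$ is rejected, and the output is $x-q$. By induction along the order, the repair evaluates the linked circuit.

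If a link fires, then its $t^*$ is not in the user's repair. By Lemma~\ref{lem:stop}(3), a c-strategy must obtain an answer that prefers some fact to $t^*$. So it must ask $\{t^*,z^*\}$ or $\{t^*,d^*\}$, which proves Part~2. \qed

\subsection{Proof of Lemma~\ref{lem:fires}}

We assign to each node $\nu$ a round $\tau(\nu)$ in its window. At level $0$ there is one choice. An early node inherits $\tau$ from its first parent, and a late node from its second parent. Let $\nu$ be a node of positive level on the route of $r$. Since the routes are disjoint, $\nu$ is early exactly when $r$ is in the first half of its window. So $\nu$ inherits from its parent on the route, and by induction $\tau(\nu)=r$.

We give an order in which the circuit can be evaluated. Begin with the outputs of the links that are off, and with $\back(\nu)=\bot$ for the nodes on no route, which depends only on those outputs. Then, for $r=0,\dots,R-1$, evaluate the following in turn.
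\begin{enumerate}
\item The values $\val(\nu)$ with $\tau(\nu)=r$, by increasing level.
\item The main link of the route of $r$, its return links, $\back(r)$, and the share links of $r$.
\item The keys that come from polynomials $F_\omega$ whose window $\omega$ ends at $r$.
\end{enumerate}
The inputs of the links that are off are evaluated last.

We check by induction that every value needed is available, that $\val(\nu)=\tau(\nu)$, and that the computed keys are those used in the settings. An early node depends only on its first parent, which has the same $\tau$ and a lower level, and it copies that value.

A late node depends on both parents and on its key. Its $\tau$ is in the second half of its window, so the first parent and the key were evaluated in earlier rounds. The second parent has the same $\tau$ and a lower level. The key equals the $x$ of the relays, so they transmit the second parent's value.

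Finally, the leaf of the route of $r$ has value $r$. Hence its main link fires, and then so do the return links and the share links of $r$. The shares, and thus the keys, are computed correctly. \qed

\subsection{Proof of Lemma~\ref{lem:tests}}

By fixing its random choices, we may assume that the algorithm is deterministic. Each link that is on has an \emph{owner}. A relay is owned by its node, and a main, return or share link by its round. To \emph{expose} a round is to reveal its route and the $q_e$ of its links, and hence their settings. To expose a node is to reveal its key and the $q_e$ of its relays.

A successful test is a \emph{discovery} if the owner of the link is not yet exposed. After a discovery, we expose the owner and then apply the following rule until it has no effect.
\begin{quote}
If at least a $(1-1/h)$ fraction of the rounds of a window $\omega$ are exposed, then expose all rounds of $\omega$, and all nodes whose window has first half $\omega$.
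\end{quote}

\paragraph{Many discoveries are needed.} Let $D_0$ be the set of rounds that own a discovery. For $i=1,\dots,h$, obtain $D_i$ from $D_{i-1}$ by adding every window of length $2^i$ of which $D_{i-1}$ contains at least a $(1-1/h)$ fraction. Then $|D_h|\le(1-1/h)^{-h}|D_0|\le4|D_0|$.

The set $D_h$ is closed under the rule. Indeed, if a window of length $2^i$ is not contained in $D_h$, then it was below the threshold at stage $i$, and no later stage touched it. So $D_h$ contains every exposed round. If the true settings of all $R$ main links are tested, then all rounds are exposed, and there are at least $E=R/4$ discoveries.

\paragraph{A simulated run.} The outcome of a test that is not a discovery is determined by the history of exposures. The links of exposed rounds have known settings. A node exposed by a discovery has its relays on, with known settings. For a node exposed by the rule, the exposed routes tell whether it is early or late. Any other test that is not a discovery fails.

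Fix a set $S$ of $E$ positions among the first $T=\lfloor R^3/25\rfloor$. We simulate the algorithm as follows.
\begin{itemize}
\item A test at a position outside $S$ is answered as if it were not a discovery, without consulting the configuration.
\item A test at a position in $S$ is \emph{checked}. For a relay, we check that its node is unexposed and that the tested pair equals $(\key(\nu),q_e)$, whether or not the relay is on. For any other link, we check that the test is a discovery. If the check fails, the simulation aborts. Otherwise we treat the test as a discovery and expose accordingly.
\end{itemize}
If the first $E$ discoveries of the real run occur at the positions $S$, then the two runs agree up to the last of them, and all checks succeed.

\paragraph{One check succeeds with probability at most $R^{-2}$.} A successful check is implied by the values exposed right after it. So conditioning on the history of the simulation is the same as conditioning on the exposed values.

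The following are mutually independent: the system of routes, the $q_e$ of the links other than share links, the polynomials $F_\omega$ (which are uniformly distributed), and the shares used by no polynomial. They remain independent under the conditioning.

We claim that every unexposed share or key is still uniform. This is clear for a share used by no polynomial. Otherwise it is a value of some $F_\omega$, where $\omega$ has length $\ell$ and the rule has not applied to $\omega$. More than $\ell/h$ rounds of $\omega$ are then unexposed, and they hold more than $L\ell/h=2h\ell$ of the $L\ell$ shares of $F_\omega$. There are only $2h\ell$ keys, so fewer than $L\ell$ values of $F_\omega$ are exposed. The value at any further point is therefore uniform, as claimed.

Now consider a check of the setting $(x,q)$ on a link $e$.
\begin{itemize}
\item If $e$ is a relay of an unexposed node, then its key and $q_e$ are independent and uniform. The probability is at most $1/p^2$.
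\item If $e$ is a main link, then $x$ must be an unexposed round whose route ends at the leaf of $e$. By~\eqref{eq:free}, this has probability at most $1/R$, even given all other routes. In that event $q_e$ is unexposed, so the probability is at most $1/(Rp)$.
\item If $e$ is a return or share link, condition also on all routes. The owner of $e$ must be unexposed. Then $q_e$ is uniform, and so is the $q$ of the preceding link, independently. Given the earlier links of the route, the latter determines the $x$ of $e$ injectively. The probability is at most $1/p^2$.
\end{itemize}
As $p\ge R$, each case gives at most $R^{-2}$.

Thus all $E$ checks succeed with probability at most $R^{-2E}$. By a union bound over $S$, the real run makes $E$ discoveries with probability at most
\[\binom TE R^{-2E}\le\Bigl(\frac{\mathrm e\,T}{ER^2}\Bigr)^{E}\le\Bigl(\frac{4\mathrm e}{25}\Bigr)^{E}<\frac12 .\]
\qed

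\subsection{A Fixed Schema for Theorem~\ref{thm:lower}}\label{app:schema}

Store each fact of the hypergraph as a tuple $\mathit{Item}(\mathrm{id},\mathrm{link},\mathrm{port})$. For a fact $t_x$, $z_x$ or $d_x$, the second attribute names its link, and the port is a constant that names its letter and index. For a gate, both attributes hold a dummy constant. Add a fact $\mathit{Wire}(u,v)$ for each wire. For each $(x,q)$, add one fact $\mathit{Triple}(a,b,c)$, shared by all links, that lists the ports of $t_{x-q}$, $z_x$ and $d_{x+q}$. The instance still has at most $R^{2+o(1)}$ facts. The two denial constraints, with all variables universally quantified, are
\begin{gather*}
\neg\bigl(\mathit{Wire}(u,v)\wedge\mathit{Item}(u,e,a)\wedge\mathit{Item}(v,e',b)\bigr),\\
\neg\bigl(\mathit{Triple}(a,b,c)\wedge\mathit{Item}(u,e,a)\wedge\mathit{Item}(v,e,b)\wedge\mathit{Item}(w,e,c)\bigr).
\end{gather*}
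Their violations are exactly the old hyperedges, each extended by one new fact.

Put the new facts first in every user's order. They are all kept, the repair of the old facts is unchanged, and each new question has a fixed answer. If no answer prefers an old fact to some $t^*$, then there is a linear extension in which $t^*$ directly follows the new facts, and its greedy repair contains $t^*$. Both parts of Lemma~\ref{lem:links} therefore remain true, and the lower bound follows as before. \qed

\end{document}
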